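# High Tensor Rank Learning from One Designed Trial in Polynomially Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

When recurrent neural networks (RNNs) learn low-dimensional tasks, their weight matrices tend to form a tensor of low rank. Pellegrino, Cayco-Gajic and Chadwick proved a width-independent bound on this rank for linear networks, and observed low numerical rank in nonlinear ones. We show that in the worst case their bound has no nonlinear counterpart, even approximately and even within polynomial training time.

Consider a tanh RNN with $n$ neurons, two inputs and one output, in which the recurrent weights are trained. We assume a nondegeneracy condition that holds with high probability for Gaussian networks, including those with rank-one initial weights. Prescribe any path from the initial weights that has polynomially bounded speed and leaves the connections of one neuron fixed. We construct a single trial, with a polynomially large input, on which gradient descent follows this path to inverse-polynomial accuracy in polynomially many steps, while the loss decreases to zero. As a result, the best rank-$r$ approximation of the weight updates can explain only $(1+o(1))\,r/n^2$ of their variance, which is the least possible for any tensor.

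With one bounded input, generic input and output weights, and an unrestricted learning rate, we also prove an exact dichotomy. For odd analytic activations with nonzero slope at the origin, almost every tensor is a gradient descent trajectory if and only if the activation is nonlinear.

## 1 Introduction

Training an RNN on a simple task often changes its connectivity along only a few directions [1]. Pellegrino, Cayco-Gajic and Chadwick [2] studied the whole course of this process by stacking successive weight matrices into a 3-tensor. They found that a few rank-one components describe this tensor well, both in task-trained networks and in networks fitted to motor cortex.

Their mathematical account has two parts. For a linear RNN with $m$ inputs, $d$ outputs and initial weights of rank $R$, every iterate of gradient descent has rank at most $2R+m+d$, and the tensor has rank at most $(2R+m+d)^2$ [2, Theorem 2]. For nonlinear RNNs, the singular values of each gradient are controlled by those of the activity and the adjoint [2, Theorem 1], which decay quickly in simulations.

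This suggests a stronger theorem. For a smooth activation such as tanh, perhaps the task dimension still bounds the *numerical* tensor rank, at least when the steps are small and training is not exponentially long. We show that it does not.

**Main contributions.** We first prove that one designed trial, with two inputs and one scalar target, can program the learning trajectory of a nondegenerate tanh RNN at polynomial cost. The weights among $n-1$ of the neurons can follow any path of polynomially bounded speed, with prescribed timing (Theorem 1). We then determine the worst-case variance explained at every tensor rank, up to a factor $1+O(1/n)$ (Corollary 1). In a setting where the linear bound is $25$, about $n^2/2$ components can be needed to explain half of the variance. Finally, for one input and an unrestricted learning rate, we consider odd analytic activations with nonzero slope at the origin. Only the linear ones place any restriction on a generic trajectory (Theorem 2).

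## 2 Learning from a single trial

**The network.** We use the continuous-time model of [2],
$$
\dot x=W\phi(x)-x+Bu(t),\qquad x(0)=0,\qquad 0\le t\le1,
$$
with $W\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and a readout $D\in\mathbb R^{1\times n}$. The output is $h_u(W)=D\phi(x(1))$. A *trial* is one input $u$ together with one target $y\in\mathbb R$. The same trial is used at every step:
$$
L(W)=\tfrac12\big(h_u(W)-y\big)^2,\qquad W^{(k+1)}=W^{(k)}-\alpha\nabla L(W^{(k)}).
$$
The matrices $B$ and $D$ are fixed. Unmarked norms of matrices and tensors are Frobenius norms.

**The weight tensor.** Let $\mathbf W=[W^{(0)},\dots,W^{(K)}]$, and let $\Delta\mathbf W=\mathbf W-W^{(0)}\otimes\mathbf 1$ be the tensor of updates. The rank of a tensor is the least number of terms $\mathbf a\otimes\mathbf b\otimes\mathbf c$ that sum to it. We measure numerical rank by the variance explained,
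$$
\mathrm{VE}_r(\mathbf T)=1-\inf_{\operatorname{rank}\mathbf A\le r}\frac{\|\mathbf T-\mathbf A\|^2}{\|\mathbf T\|^2}.
$$
The history of a single synapse is a tensor of rank at most one. Keeping the $r$ largest of these $n^2$ histories shows that every nonzero tensor satisfies
$$
\mathrm{VE}_r(\mathbf T)\ge r/n^2,\qquad 1\le r\le n^2. \tag{1}
$$
The question is whether gradient descent on a low-dimensional task guarantees anything better.

## 3 Related work

**Upper bounds on the rank of learning.** Schuessler et al. [1] explained low-rank updates through an analysis of linear RNNs, and [2] introduced the tensor rank question. Baker et al. [3] bound gradient rank in terms of architecture and sequence length. Hazelden et al. [4] describe low-dimensional bottlenecks in the operators that govern learning. Xu et al. [5] bound the updates outside a fixed low-dimensional subspace in two-layer networks with smooth activations and small initialization. In the other direction, Hawes and Nolan [6] find empirically that accurate navigation can rely on high-rank connectivity. We know of no earlier lower bound of order $n^2$ on the numerical tensor rank of learning with a fixed number of inputs and outputs.

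**Universality of loss surfaces and training.** Czarnecki et al. [7] find arbitrary patterns in low-dimensional sections of the loss surface of a sufficiently large network. Welper [8] extends a network so that gradient descent reproduces the result of a given training algorithm. In our results the network and its initialization are given, and nearly all recurrent weights are prescribed. Only the input of one trial is designed.

**Control theory.** We view the networks with different $W$ as an ensemble driven by a common input, as in [9, 10]. Lemma 1 below is a version of classical arguments of Krener [11] and Sussmann [12], related to Brunovský's theorem on odd systems [13]. We include its proof because we need to track its constants. Sontag and Sussmann [14] used saturation to control the state of tanh networks. The chain of quadratic constraints in our proof of Theorem 1 is inspired by Nesterov's Chebyshev–Rosenbrock function (see [15]).

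## 4 Task dimension does not constrain the worst-case tensor rank

**Regular networks.** Let $m=2$, and write $B_i\in\mathbb R^2$ for the rows of $B$. We call $(B,D,W^{(0)})$ *$c$-regular* if all entries are at most $n^c$ in absolute value and
$$
|\det(B_i,B_j)|\ge n^{-c}\ \ (i\ne j),\qquad |W^{(0)}_{1i}|\ge n^{-c}\ \ (1\le i\le n),\qquad |(DW^{(0)})_1|\ge n^{-c}.
$$
For example, let $B$ and $D$ be standard Gaussian. Let $W^{(0)}$ either have independent $\mathcal N(0,g^2/n)$ entries for a fixed $g>0$, or equal $\mathbf a\mathbf b^\top/n$ for standard Gaussian vectors $\mathbf a,\mathbf b$. If these choices are independent, a union bound shows that the network is $4$-regular with probability tending to one.

**Main results.**

**Theorem 1.** *For every $c\ge1$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$, let $\phi=\tanh$, and let $(B,D,W^{(0)})$ be $c$-regular. Let $\Gamma:[0,1]\to\mathbb R^{n\times n}$ be an $n^c$-Lipschitz path with $\Gamma(0)=W^{(0)}$ whose first row and first column are constant.*

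*Then there are an integer $K\in[n^c,n^C]$ and a piecewise affine input $u$, with at most $n^C$ pieces and $\|u\|_\infty\le n^C$, such that gradient descent on the trial $(u,0)$ with $\alpha=1$ satisfies, for all $k\ge0$,*
$$
\big\|W^{(k)}-\Gamma(\min\{k/K,1\})\big\|\le n^{-c},\qquad L(W^{(k+1)})\le(1-n^{-C})\,L(W^{(k)}).
$$

The task only asks the network to output zero, and in our construction $W=0$ solves it exactly. A high rank is therefore not required by the task. It is not caused by large steps either: the proof applies to every smaller learning rate, with $K$ replaced by $K/\alpha$.

**Corollary 1.** *Fix $c$. For every $c$-regular tanh network with $n$ sufficiently large, there are a trial and a number of steps $K$, with polynomial bounds as in Theorem 1, such that:*

1. *$\|W^{(k)}-W^{(0)}\|\le2$ for all $k$, and the loss decreases to zero.*
2. *$\operatorname{rank}\Delta\mathbf W\ge(n-1)^2$.*
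3. *Simultaneously for all $1\le r\le n^2$,*
$$
\frac r{n^2}\le \mathrm{VE}_r(\Delta\mathbf W)\le\big(1+O(1/n)\big)\frac r{n^2}.
$$

Thus the trivial bound (1) is asymptotically the best general guarantee. With rank-one initial weights we have $R=1$, $m=2$ and $d=1$, so the same network with a linear activation has a weight tensor of rank at most $25$ on every task [2].

The matrix rank bound fails in the same way. Applying Theorem 1 to $\Gamma(t)=W^{(0)}+t\operatorname{diag}(0,1,\dots,1)/\sqrt n$ gives a total update with $n-1$ nearly equal singular values.

If we give up quantitative bounds, one input suffices, the trajectory can be prescribed exactly, and tanh plays no special role.

**Theorem 2.** *Let $n\ge2$, $K\ge1$ and $m=1$. Let $\phi$ be odd and real analytic with $\phi'(0)\ne0$. Suppose that $D\neq0$ and that $|B_1|,\dots,|B_n|$ are nonzero and distinct.*

1. *Suppose $\phi$ is not linear. Let $W^{(0)},\dots,W^{(K)}$ be invertible matrices without zero entries, no two of which share an eigenvalue. Then there are a piecewise constant input $u$ with values in $\{-1,0,1\}$ and a learning rate $\alpha>0$ for which these matrices are exactly the iterates of gradient descent on $(u,0)$. The loss decreases strictly to $L(W^{(K)})=0$.*
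2. *If $\phi$ is linear, the weight tensors obtained from all trials, learning rates and initial weights form a set of measure zero.*

Almost every tensor satisfies the hypothesis of claim 1.

**Outline of the proofs.** For an odd activation, a suitable switching input cancels every low-order contribution to the output except a chosen combination of Lie brackets. This makes $h_u$ approximately a multiple of a chosen polynomial in $W$. With two inputs, saturation isolates individual neurons, and the cost is polynomial in $n$ as long as the degree of this polynomial is bounded.

It remains to encode an arbitrary path in a polynomial of bounded degree. We use $O(\sqrt n)$ weights onto the first neuron as a clock of very small amplitude, and we tie the other weights to this clock by a penalty. Gradient descent then follows the floor of the resulting valley. Full proofs are in the Supplementary Material.

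## 5 Discussion

**Summary.** The rank bounds of [2] depend essentially on linearity. In tanh networks, a rank-one initialization, two inputs, one output, a decreasing loss and polynomial training time are together compatible with asymptotically incompressible weight updates. The singular value inequality of [2, Theorem 1] holds throughout these examples, so it cannot by itself imply a low numerical tensor rank. An explanation of low tensor rank learning must use further properties of the task.

**Limitations and future work.** Our trials are designed with knowledge of the network, and they do not contradict the observations of [2] on natural tasks or neural recordings. In Theorem 1 the exponent $C$ is large, the input is strong and brief, and the output is polynomially small. In Theorem 2 the learning rate may be enormous. We train only $W$, assume noiseless dynamics, and rely on oddness of the activation. We do not know whether Theorem 1 holds with one input, with inputs of constant amplitude, or from $W^{(0)}=0$.

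# Supplementary Material

## A Designing the output as a function of the weights

### A.1 Switching schedules

Take finitely many letters $X_i$, an involution $\sigma$ of these letters, and an integer $N$. Let $\mathcal A$ be the real algebra of noncommutative polynomials in the letters, with words longer than $N$ set to zero. We give it the $\ell^1$ norm of the coefficients, which is submultiplicative. Let $\mathfrak g\subset\mathcal A$ be the Lie algebra generated by the letters, and let $\mathcal G=\exp\mathfrak g$ be its group. The involution $\sigma$ and the dilation $\lambda_\varepsilon:X_i\mapsto\varepsilon X_i$ extend to commuting automorphisms of $\mathcal A$.

A *schedule* is a sequence of letters $X_{i_1},\dots,X_{i_p}$ with positive durations $t_1,\dots,t_p$. Its *signature* is
$$
S=e^{t_1X_{i_1}}\cdots e^{t_pX_{i_p}}\in\mathcal G.
$$

**Lemma 1.** *There are $g\in\mathcal G$ with $\sigma g=g$, a sequence of letters, and a smooth choice of positive durations $t(\xi)$ on a closed ball about $0\in\mathfrak g$, such that the resulting schedule has signature $ge^\xi$.*

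*Proof.* Among all schedules, choose one at which the map from durations to signatures has the largest rank. By the constant rank theorem, nearby durations are mapped onto a submanifold $\Sigma\subset\mathcal G$ of that dimension. Each left-invariant field $S\mapsto SX_i$ is tangent to $\Sigma$, since otherwise appending $X_i$ with a short duration would increase the rank. Their brackets are then tangent as well, so $\dim\Sigma=\dim\mathcal G$. The map is therefore a submersion at this schedule.

Let $g_0$ be its signature, and put $g_{k+1}=g_k\,\sigma(g_k)$. Then
$$
g_{k+1}-\sigma g_{k+1}=[\,g_k-1,\ \sigma g_k-g_k\,].
$$
By induction, $g_k-\sigma g_k$ contains only words of length at least $k+1$. Hence $g=g_N$ is fixed by $\sigma$. It is the signature of a schedule that begins with the original one, so the signature map is a submersion there too. A local right inverse gives $t(\xi)$. ∎

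Let $\xi=\sum_{w<N}\xi_w\in\mathfrak g$, where $\xi_w$ is homogeneous of length $w$. If $0<\varepsilon\le1$ and $\varepsilon\|\xi\|$ is small enough, the durations $\varepsilon\, t\big(\sum_w\varepsilon^{N-w}\xi_w\big)$ define a schedule with signature
$$
(\lambda_\varepsilon g)\exp(\varepsilon^N\xi). \tag{2}
$$
We call this schedule the *$\varepsilon$-block of $\xi$*. Its durations lie between positive constant multiples of $\varepsilon$, and $\lambda_\varepsilon g=1+O(\varepsilon)$. All constants depend only on the alphabet and $N$.

Now assign to the letters smooth vector fields $f_i$ on $\mathbb R^n$ with $f_{\sigma i}(z)=-f_i(-z)$. We regard fields as derivations, so that $[f,\tilde f]=(\partial\tilde f)f-(\partial f)\tilde f$, where $\partial$ denotes the Jacobian. For an odd smooth function $\psi$, define a linear functional on $\mathcal A$ by
$$
\langle X_{i_1}\cdots X_{i_w}\rangle=(f_{i_1}\cdots f_{i_w}\psi)(0).
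$$
Conjugating by the reflection $z\mapsto-z$ shows that $\langle\sigma S\rangle=-\langle S\rangle$ for all $S\in\mathcal A$. In particular,
$$
\sigma S=S\quad\Longrightarrow\quad\langle S\rangle=0. \tag{3}
$$

Let $z$ start at $0$ and follow a schedule with signature $S$, total duration $t_*$ and active letter $i(t)$. Applying the fundamental theorem of calculus $N+1$ times gives the Chen–Fliess formula
$$
\psi(z(t_*))=\langle S\rangle+\int_{0<s_0<\dots<s_N<t_*}\big(f_{i(s_0)}\cdots f_{i(s_N)}\psi\big)(z(s_0))\,ds. \tag{4}
$$
We always take $\psi=D\phi$. For a Lie polynomial $\xi$, identified with its vector field, we then have $\langle\xi\rangle=\phi'(0)D\xi(0)$.

### A.2 Polynomials of bounded degree at polynomial cost

Call a polynomial *admissible* if it has the form $P(W)=(DW)_1\,Q$, where $Q$ is a polynomial in the quantities $W_{1i}$ and $W_{1i}W_{il}$, for $1\le i,l\le n$.

**Lemma 2.** *For all $c,\ell\ge1$ there are $N$ and $C$ with the following property. Let $n\ge2$, $m=2$ and $\phi=\tanh$. Suppose that the entries of $B$ and $D$ are at most $n^c$ in absolute value, and that $|\det(B_i,B_j)|\ge n^{-c}$ for $i\ne j$. Let $P=(DW)_1Q$ be admissible, where $Q$ has degree at most $\ell$ and coefficients at most $n^c$ in absolute value.*

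*For every $0<\varepsilon\le n^{-C}$ there is a piecewise affine input $u$, with at most $n^C$ pieces and $\|u\|_\infty\le\varepsilon^{-C}$, such that*
$$
\|\varepsilon^{-N}h_u-P\|_{C^2}\le n^C\varepsilon\qquad\text{on the cube }\{|W_{ij}|\le n^c\}.
$$

*Proof.* Set $N=2\ell+2$. In this proof, $O^*(\omega)$ denotes a quantity bounded by $n^{C'}\omega$, where $C'$ depends only on $c$ and $\ell$. Functions of $W$ are measured in $C^2$ on the cube.

*Change of variables.* Let $v:[0,1]\to\mathbb R^2$ be continuous and piecewise affine with $v(0)=v(1)=0$, and take $u=\dot v+v$. Then $z=x-Bv$ satisfies
$$
\dot z=f_v(z):=W\tanh(z+Bv)-z,\qquad h_u(W)=\psi(z(1)).
$$
Since $f_{-v}(z)=-f_v(-z)$, Section A.1 applies with $\sigma:v\mapsto-v$. We first allow piecewise constant $v$ in this equation, and remove the jumps at the end.

*Monomials as brackets.* Consider the model fields $z_j^{p}\,We_j$ with $0\le p\le\ell$. The constant field $We_i$ has first coordinate $W_{1i}$. The constant field
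$$
[We_l,\ z_iWe_i]=W_{il}\,We_i
$$
has first coordinate $W_{1i}W_{il}$. If $Y_1,\dots,Y_p$ are constant fields of these two types, then
$$
\Big[Y_1,\big[\dots[Y_p,\ z_1^pWe_1/p!]\dots\big]\Big]=(Y_1)_1\cdots(Y_p)_1\,We_1 .
$$
Write $P=\sum_\mu c_\mu\mu$, where each $\mu$ is $(DW)_1$ times a monomial of $Q$. There are $O^*(1)$ terms. By the last identity, each $\mu$ is obtained by applying $D$ to a bracket of fewer than $N$ model fields, evaluated at $0$. This value depends only on the Taylor polynomials of degree $N$ of those fields at $z=0$.

*Producing the model fields.* For a neuron $j$ and a fixed real number $\theta$, let
$$
v_\pm=\theta B_j/|B_j|^2\pm\varepsilon^{-1}B_j^\perp,
$$
where $B_j^\perp$ is $B_j$ rotated by a right angle. Then $(Bv_\pm)_j=\theta$. For $i\ne j$ and $C$ large, the numbers $(Bv_+)_i$ and $(Bv_-)_i$ have opposite signs and magnitude at least $\varepsilon^{-1/2}$. The saturated neurons cancel, so
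$$
\tfrac12(f_{v_+}+f_{v_-})=-z+\tanh(z_j+\theta)\,We_j
$$
up to an error whose Taylor coefficients at $z=0$, through degree $N$, are $O^*(\varepsilon)$.

The functions $1,\tanh,\tanh',\dots,\tanh^{(N)}$ are polynomials in $\tanh$ of distinct degrees, and so they are linearly independent. Hence for each $p\le\ell$ there are numbers $\theta_a,\kappa_a$, for $0\le a\le N+1$, independent of $n$, such that
$$
\sum_a\kappa_a=0,\qquad\sum_a\kappa_a\tanh(z_j+\theta_a)=z_j^p+O(z_j^{N+1}).
$$
The first identity cancels the leak term $-z$. Substituting these combinations for the model fields gives, for each $\mu$, a Lie polynomial $\xi_\mu$ with words shorter than $N$ and
$$
\langle\xi_\mu\rangle=\mu+O^*(\varepsilon).
$$
Give each $\xi_\mu$ its own alphabet, closed under $\sigma$. The size of this alphabet and the coefficients of $\xi_\mu$ are bounded in terms of $\ell$. The constants from Lemma 1 are therefore independent of $n$.

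*Adding the monomials.* Run the $\varepsilon$-blocks of the elements $c_\mu\xi_\mu$ in succession, ending at time $1$, and set $v=0$ beforehand. The total duration is $O^*(\varepsilon)$. By (2), the signature over the combined alphabet is
$$
\prod_\mu\lambda_\varepsilon g_\mu+\varepsilon^N\sum_\mu c_\mu\xi_\mu+O^*(\varepsilon^{N+1}).
$$
The first term is fixed by $\sigma$, so by (3) it contributes nothing to the output.

Every derivative of tanh is bounded on $\mathbb R$. Thus, for $|z|\le1$ and $w\le N+1$, the functions $f_{v_1}\cdots f_{v_w}\psi$ and their first two derivatives in $(z,W)$ are $O^*(1)$, uniformly in $v_1,\dots,v_w$. The schedule is so short that $z$ and its first two derivatives in $W$ remain bounded by $1$. Formula (4), which we may differentiate twice in $W$, now gives
$$
\psi(z(1))=\varepsilon^NP+O^*(\varepsilon^{N+1}).
$$

*Removing the jumps.* Replace each jump of $v$, including a final return to $0$, by a linear ramp of duration $\varepsilon^{N+1}$. This changes $v$ on a set of times of measure $O^*(\varepsilon^{N+1})$. The equations for $z$ and its first two derivatives in $W$ have right-hand sides whose sizes and Lipschitz constants are $O^*(1)$, uniformly in $v$. Grönwall's inequality, on the window of length $O^*(\varepsilon)$, shows that the output changes by $O^*(\varepsilon^{N+1})$. The input $u=\dot v+v$ has $O^*(1)$ pieces and size $O^*(\varepsilon^{-N-2})$. ∎

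## B Following a prescribed path

In this section we prove Theorem 1 and Corollary 1. A quantity is *polynomially bounded* if it is at most $n^{C'}$, where $C'$ depends only on $c$. Throughout, $n$ is large in terms of $c$. Set
$$
b=n^{-3c},\qquad\beta=b^3.
$$

### B.1 The path and the output along it

For a $2\pi$-periodic function with Lipschitz constant $A$, the Fejér mean of degree $p$ has uniform error $O(A\log p/p)$. Fejér means also commute with differentiation.

Extend $\Gamma$ periodically, using $\Gamma(\min\{|t|,1\})$ on $[-\pi,\pi]$. Take a Fejér mean and adjust its constant term. This gives a trigonometric polynomial $\hat\Gamma$ of polynomially bounded degree, with the same first row and column as $\Gamma$, such that
$$
\hat\Gamma(0)=W^{(0)},\qquad\|\hat\Gamma-\Gamma\|\le b\quad\text{on }[0,1].
$$

Next we choose the value that the rescaled output should take along the path. Put $\nu=\|\hat\Gamma'\|^2+b^2$ and
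$$
\rho_*(t)=\Big(\beta^2+2\int_t^1\nu\Big)^{1/2}-\beta,\qquad0\le t\le1.
$$
Then $\rho_*(1)=0$ and $-\rho_*'(\rho_*+\beta)=\nu$. Both $\|\rho_*\|_{C^2}$ and $1/|\rho_*'|$ are polynomially bounded.

Extend $\rho_*$ to a periodic $C^1$ function by a cubic on $[1,2\pi]$. Again take a Fejér mean and adjust the constant term. We obtain a trigonometric polynomial $\rho$ of polynomially bounded degree with $\rho(1)=0$ and
$$
\rho'<0,\qquad \big|{-\rho'(\rho+\beta)}/\nu-1\big|\le\beta\qquad\text{on }[0,1].
$$

### B.2 A clock in the first row

Let $q=\lfloor\sqrt n\rfloor$. Choose $M$, depending only on $c$, so that $q^M$ exceeds the degrees of $\hat\Gamma$ and $\rho$. Define
$$
\mathcal J=\{a\,q^l:\ 1\le a<q,\ 0\le l<M\}.
$$
Every positive integer below $q^M$ is a sum of at most $M$ elements of $\mathcal J$. Every $j\in\mathcal J\setminus\{1\}$ can be written as $j=j'+j''$ with $j',j''\in\mathcal J$, and we fix one such decomposition.

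Since $2|\mathcal J|\le n-1$, we can assign to each $j\in\mathcal J$ its own pair of indices $i_j,i'_j\ge2$. Define complex coordinates
$$
\zeta_j(W)=1+\frac{(W-W^{(0)})_{1i_j}+\mathrm i\,(W-W^{(0)})_{1i_j'}}{b_j},\qquad b_1=b,\quad b_j=\frac{\beta b}{nj}\ \ (j\ne1).
$$
Let $\gamma(t)$ be $\hat\Gamma(t)$ with these entries changed so that $\zeta_j=e^{\mathrm ijt}$. Then $\gamma(0)=W^{(0)}$ and $\nu\le\|\gamma'\|^2\le(1+\beta^2)\nu$. On $[0,1]$ we therefore have
$$
\|\gamma-\Gamma\|\le4b,\qquad\|\gamma'\|\ge b,\qquad\left|\frac{-\rho'(\rho+\beta)}{\|\gamma'\|^2}-1\right|\le2\beta. \tag{5}
$$

Along $\gamma$, each $e^{\mathrm ikt}$ with $0<k<q^M$ is a product of at most $M$ of the $\zeta_j$. So there are real polynomials $G_{il}$ and $\Phi$ in the first row of $W$, of degree at most $M$ and with polynomially bounded coefficients, such that
$$
G_{il}(\gamma(t))=\gamma_{il}(t)\quad(i\ge2),\qquad\Phi(\gamma(t))=\rho(t).
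$$
Let $H(W)\in\mathbb R^{n^2-1}$ have the following components:

- $|\zeta_1|^2-1$;
- the real and imaginary parts of $\zeta_j-\zeta_{j'}\zeta_{j''}$, for $j\in\mathcal J\setminus\{1\}$;
- $W_{1i}-W^{(0)}_{1i}$, for each unassigned entry of the first row;
- $W_{1i}\,(W_{il}-G_{il}(W))$, for $i\ge2$ and all $l$.

Put $\tau(W)=\arg\zeta_1(W)$ and $a(W)=(DW)_1/(DW^{(0)})_1$. For $t\in(-\pi,\pi)$ we have $H(\gamma(t))=0$ and $\tau(\gamma(t))=t$. Also $a(\gamma(t))=1$, because the first column of $\gamma$ is constant.

At $\gamma(t)$, the Jacobian of $(\tau,H)$ has a polynomially bounded inverse. Indeed, $d\tau$ and the first component of $dH$ determine $d\zeta_1$. The second group of components then determines
$$
d\zeta_j=d(\zeta_j-\zeta_{j'}\zeta_{j''})+\zeta_{j'}d\zeta_{j''}+\zeta_{j''}d\zeta_{j'}.
$$
If $d\zeta_1$ and all the first terms on the right have modulus at most $1$, induction gives $|d\zeta_j|\le2j-1<2q^M$. The last two groups determine the remaining entries of $dW$, since $|\gamma_{1i}|\ge n^{-c}/2$.

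The second derivatives of $(\tau,H)$ near the curve are polynomially bounded. By Taylor's theorem there is a tube $\mathcal T$ around $\gamma([-1,2])$, of inverse-polynomial radius, and a polynomially bounded $A$, such that on $\mathcal T$
$$
\|W-\gamma(\tau(W))\|\le A|H(W)|,\qquad 2a\,\partial H\,\partial H^\top\succeq I/A. \tag{6}
$$
We enlarge $A$ so that on $\mathcal T$ we also have
$$
\|\partial H\|\big(\|\nabla(a\Phi)\|+\|\nabla a\|+1\big)+1\le A. \tag{7}
$$

### B.3 Gradient descent in the valley

*Proof of Theorem 1.* Let $\Lambda$ be a power of $n$, with exponent depending only on $c$, that is large compared with all the polynomial bounds above. From now on, $O^*$ hides polynomially bounded factors that do not depend on $\Lambda$. Define
$$
P=a\,\big(\Phi+\Lambda|H|^2\big).
$$
Each component of $H$ is a polynomial in the quantities $W_{1i}$ and $W_{1i}W_{il}$. So $P$ is admissible, with bounded degree and polynomially bounded coefficients.

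Apply Lemma 2, with a larger constant in place of $c$, taking $1/\varepsilon$ to be a sufficiently large integer power of $n$. This gives an input $u$ of the required size for which
$$
F:=\varepsilon^{-N}h_u,\qquad\|F-P\|_{C^2(\mathcal T)}\le1/\Lambda,\qquad\eta:=\varepsilon^{2N}\le\Lambda^{-2}.
$$
Set $K=1/\eta$. With $y=0$ and $\alpha=1$, one step of gradient descent is
$$
W^+=W-\eta F\nabla F.
$$
We measure progress along the curve by
$$
s(W)=\tau+\frac{(W-\gamma(\tau))\cdot\gamma'(\tau)}{\|\gamma'(\tau)\|^2},\qquad\tau=\tau(W),
$$
where the dot is the Frobenius inner product. We claim that every iterate satisfies
$$
W\in\mathcal T,\qquad|H|\le A^2/\Lambda,\qquad F>0,\qquad0\le s\le1+\Lambda^{-1/2}. \tag{8}
$$
At $W^{(0)}$ we have $H=0$, $s=0$ and $F\ge\rho(0)-1/\Lambda>0$. Suppose now that (8) holds at $W$.

*Estimates at $W$.* By (6), $s=\tau+O^*(1/\Lambda)$ and $W=\gamma(s)+O^*(1/\Lambda)$. Differentiating the definition of $s$ gives
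$$
\nabla s=\gamma'(s)/\|\gamma'(s)\|^2+O^*(1/\Lambda).
$$
We also have $\Lambda|H|^2\le A^4/\Lambda\le1$ and
$$
\nabla F=2\Lambda a\,\partial H^\top H+E,\qquad E=\nabla(a\Phi)+\Lambda|H|^2\nabla a+\nabla(F-P).
$$
Hence $F$ and $\nabla F$ are $O^*(1)$, and the segment from $W$ to $W^+$ lies in $\mathcal T$. Since $H\circ\gamma=0$, we have $\partial H(W)\gamma'(s)=O^*(1/\Lambda)$. Together with $(a\Phi)\circ\gamma=\rho$, this gives
$$
F=\rho(s)+O^*(1/\Lambda),\qquad\nabla F\cdot\gamma'(s)=\rho'(s)+O^*(1/\Lambda). \tag{9}
$$

*The constraints remain small.* Taylor expansion gives
$$
H^+=\big(I-2\eta F\Lambda a\,\partial H\partial H^\top\big)H-\eta F\,\partial H\,E+O^*(\eta^2F^2).
$$
The matrix in parentheses is positive semidefinite, because $\eta\Lambda\le1/\Lambda$. By (6) and (7),
$$
|H^+|\le\Big(1-\frac{\eta F\Lambda}{A}\Big)\frac{A^2}{\Lambda}+\eta FA=\frac{A^2}{\Lambda}.
$$

*The loss decreases.* For large $\Lambda$, we have $\rho'<0$ and $1/|\rho'|=O^*(1)$ on all of $[0,1+\Lambda^{-1/2}]$. So (9) gives $1/\|\nabla F\|=O^*(1)$. The Hessian of $F$ on $\mathcal T$ is $O^*(\Lambda)$, and therefore
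$$
F^+=F\Big(1-\eta\|\nabla F\|^2\big(1+O^*(1/\Lambda)\big)\Big).
$$
Thus $0<F^+\le(1-n^{-C})F$ for a suitable $C$. Since $L=\varepsilon^{2N}F^2/2$, this gives the claimed decrease of the loss.

*The clock advances.* By (9) and the formula for $\nabla s$,
$$
s^+-s=\eta F\left(\frac{-\rho'(s)}{\|\gamma'(s)\|^2}+O^*(1/\Lambda)\right).
$$
For large $\Lambda$, the last inequality of (5) holds on $[0,1+\Lambda^{-1/2}]$ with $3\beta$ in place of $2\beta$. Using (9) once more, we obtain
$$
s^+-s=\eta\,(1+\vartheta)\,\frac F{F+\beta},\qquad|\vartheta|\le4\beta. \tag{10}
$$
So $s<s^+\le s+2\eta$. Moreover, $F>0$ and (9) give $\rho(s)\ge-O^*(1/\Lambda)$. Since $\rho(1)=0$, $\rho'<0$ and $1/|\rho'|=O^*(1)$, it follows that $s\le1+O^*(1/\Lambda)$. Hence $s^+\le1+\Lambda^{-1/2}$, which completes the proof of (8).

*Timing.* Integrating (5) gives $(\rho(t)+\beta)^2\ge b^2(1-t)$ on $[0,1]$. While $s\le1-b$, we therefore have $F+\beta\ge b^{3/2}/2$. Since $\beta=b^3$, equation (10) becomes $s^+-s=\eta(1+O(b))$, with an absolute constant. Once $s$ has passed $1-b$, it stays in $[1-b,1+b]$. It follows that
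$$
\big|s(W^{(k)})-\min\{k/K,1\}\big|=O(b)\qquad\text{for all }k.
$$
Combining this with (5) and the Lipschitz bound on $\Gamma$,
$$
\big\|W^{(k)}-\Gamma(\min\{k/K,1\})\big\|\le O^*(1/\Lambda)+4b+O(n^cb)\le n^{-c}.\qquad∎
$$

### B.4 The variance explained

*Proof of Corollary 1.* Increasing $c$ preserves regularity, so assume $c\ge3$. Let $p=(n-1)^2$, and let $E_1,\dots,E_p$ be the matrix units outside the first row and column. Apply Theorem 1 to
$$
\Gamma(t)=W^{(0)}+\frac1n\sum_{j=1}^p\sin(\pi jt)\,E_j .
$$
This path is $n^3$-Lipschitz and stays within distance $1$ of $W^{(0)}$, which proves claim 1.

Let $\mathbf T$ have slices $\Gamma(k/K)-W^{(0)}$ for $0\le k\le K$. Since $K>p$, the vectors $(\sin(\pi jk/K))_k$ are orthogonal, each with squared norm $K/2$. The $n^2\times(K+1)$ unfolding of $\mathbf T$ thus has exactly $p$ nonzero singular values, all equal to $\sqrt{K/2}/n$. On the other hand,
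$$
\|\Delta\mathbf W-\mathbf T\|\le\sqrt K\,n^{-3}=O(n^{-3})\|\mathbf T\|.
$$
This error is smaller than those singular values, so the unfolding of $\Delta\mathbf W$ has rank at least $p$. The rank of an unfolding is at most the tensor rank, which proves claim 2.

For $r\le p$, the Eckart–Young theorem places every tensor of rank at most $r$ at distance at least $\sqrt{1-r/p}\,\|\mathbf T\|$ from $\mathbf T$. Therefore
$$
\mathrm{VE}_r(\Delta\mathbf W)\le r/p+O(n^{-3})=\big(1+O(1/n)\big)\,r/n^2.
$$
For $r>p$ this bound is trivial. The lower bound in claim 3 is (1). ∎

## C Exact trajectories with one input

In this section we prove Theorem 2.

*Proof of claim 1.* Use two letters, exchanged by $\sigma$, with fields $f_\pm=W\phi(x)-x\pm B$. These correspond to the inputs $u=\pm1$.

*Available polynomials.* The Lie algebra generated by $f_\pm$ contains the constant field $B$ and the field $f_0=W\phi(x)-x$. Since $\phi$ is odd, analytic and nonlinear, $\phi^{(p)}(0)\ne0$ for some odd $p\ge3$. The matrix $\Theta=\operatorname{diag}(B_i^{p-1})$ has distinct diagonal entries. Bracketing $f_0$ with $B$ a total of $p-1$ times gives the field $W\Theta\,\phi^{(p-1)}(x)$.

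Both this field and $f_0$ vanish at $0$. Their Jacobians there are $\phi^{(p)}(0)W\Theta$ and $\phi'(0)W-I$. If a field $f$ vanishes at $0$, then $[\xi,f](0)=\partial f(0)\,\xi(0)$. So the space of maps $W\mapsto\xi(0)$ contains $B$ and is closed under multiplication by $W$ and by $W\Theta$. Consequently every function
$$
W\mapsto D\,w(W,W\Theta)\,B, \tag{11}
$$
where $w$ is a noncommutative polynomial, equals $\langle\xi\rangle$ for some Lie polynomial $\xi$.

*Value and gradient at one matrix.* Fix $W=W^{(k)}$. We show that the functions (11) take every value and gradient at $W$. The argument is an infinitesimal form of the uniqueness of minimal realizations in linear systems theory.

Since $W^{-1}$ is a polynomial in $W$, the unital algebra generated by $W$ and $W\Theta$ contains $\Theta$, and hence all diagonal matrices. As $W$ has no zero entry, it is the full matrix algebra.

Suppose that $\kappa\in\mathbb R$ and $V\in\mathbb R^{n\times n}$ satisfy
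$$
\kappa\,DwB+D\dot wB=0\qquad\text{for all }w,
$$
where $\dot w$ is the derivative at $W$ in the direction $V$. It suffices to show that $\kappa=0$ and $V=0$.

If $wB=0$, apply this identity to a product $w_1w$. It gives $Dw_1\dot wB=0$ for all $w_1$, so $\dot wB=0$. The rule $Y(wB)=\dot wB$ therefore defines a linear map $Y$ on $\mathbb R^n$, and $YB=0$. Multiplying $w$ on the left by $W$ and by $W\Theta$ gives
$$
YW=V+WY,\qquad YW\Theta=V\Theta+W\Theta Y.
$$
These imply $WY\Theta=W\Theta Y$. So $Y$ commutes with $\Theta$ and is diagonal. Since $YB=0$ and $B$ has no zero entry, $Y=0$. Then $V=0$, and finally $\kappa=0$.

*Separating the matrices.* Let $\chi_l$ be the characteristic polynomial of $W^{(l)}$. These polynomials are pairwise coprime, so there is a real polynomial $\pi_k$ with
$$
\pi_k\equiv1\pmod{\chi_k^2},\qquad\pi_k\equiv0\pmod{\chi_l^2}\quad(l\ne k).
$$
By the Cayley–Hamilton theorem, the map $W\mapsto\chi_l(W)^2$ has zero value and zero derivative at $W^{(l)}$. Replacing $w$ by $\pi_k(W)w$ in (11) thus preserves the value and gradient at $W^{(k)}$, and makes them vanish at the other matrices.

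Let $\mathsf J$ record the values and gradients of a function at $W^{(0)},\dots,W^{(K)}$. We have shown that $\mathsf J$ maps the functions (11) onto $(\mathbb R\times\mathbb R^{n\times n})^{K+1}$.

*Exact interpolation.* Choose Lie polynomials $\xi^\omega$, depending linearly on a vector $\omega$ in this space, with $\mathsf J\langle\xi^\omega\rangle=\omega$. Choose $N$ larger than all their word lengths. Let $\omega_*$ prescribe, at $W^{(k)}$ for $k<K$,
$$
\text{the value }K-k\qquad\text{and the gradient }\frac{W^{(k)}-W^{(k+1)}}{K-k},
$$
and let it prescribe zero value and zero gradient at $W^{(K)}$.

For $|\omega-\omega_*|\le1$, let the input $u_\omega$ be zero at first and then run the $\varepsilon$-block of $\xi^\omega$, ending at time $1$. The state stays at $0$ until the block begins. For small $\varepsilon$ the solution exists for all $W$ near the given matrices. By (2)–(4), the continuous map $\Psi(\omega)=\mathsf J(\varepsilon^{-N}h_{u_\omega})$ satisfies $\Psi(\omega)=\omega+O(\varepsilon)$ uniformly on this ball.

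For small $\varepsilon$, the map $\omega\mapsto\omega_*+\omega-\Psi(\omega)$ therefore sends the ball to itself. Brouwer's theorem gives $\omega$ with $\Psi(\omega)=\omega_*$. Take $u=u_\omega$, $y=0$ and $\alpha=\varepsilon^{-2N}$. Then
$$
\alpha\nabla L(W^{(k)})=W^{(k)}-W^{(k+1)}\quad(k<K),\qquad L(W^{(k)})=\tfrac12\varepsilon^{2N}(K-k)^2\quad(k\le K).\qquad∎
$$

*Proof of claim 2.* For linear $\phi$, expanding the matrix exponential writes $h_u(W)$ as a series in the functions $DW^jB$, which can be differentiated term by term. By the Cayley–Hamilton theorem, each $DW^jB$ is a polynomial in $2n-1$ functions of $W$: the $n$ coefficients of its characteristic polynomial, and $DWB,\dots,DW^{n-1}B$.

So $W^{(1)}-W^{(0)}$ lies in the span of the gradients of these functions at $W^{(0)}$. This span does not depend on the trial or the learning rate, and its dimension is at most $2n-1<n^2$. The claim follows from Fubini's theorem. ∎
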